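\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\Real}{\mathbb R}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\br}{\mathbf r}
\newcommand{\bq}{\mathbf q}
\newcommand{\maxnorm}[1]{\|#1\|_\infty}
\newcommand{\wh}[1]{\widehat{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Sampled Factored Value Iteration Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Factored value iteration (FVI), due to Szita and L\H{o}rincz, runs
approximate value iteration on a uniform sample of the states of a factored
Markov decision process. Their main theorem says that the iteration
converges, and that a polynomial sample brings its limit close to the limit
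obtained from all states. We give a short proof, made of one contraction
estimate and one application of Hoeffding's inequality. The factored
structure serves only to bound the entries of the projection matrix. For $m$
state variables, the factor $m^2$ in the original sample size improves to
$m$. We also specify how the sampled projection is to be scaled, a point
that the original statement omits and that its validity depends on.
\end{abstract}

\maketitle

\section{Introduction}

A factored Markov decision process (fMDP) describes a decision problem
through $m$ state variables with local interactions
\cite{Boutilier00,Koller00,Guestrin03}. Its description is short, but its
number of states $N$ is exponential in $m$, so even one sweep of value
iteration is too expensive. The factored value iteration (FVI) algorithm of
Szita and L\H{o}rincz \cite{Szita08} represents value functions by weight
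vectors and sweeps over only $N_1$ randomly chosen states. Their main result
\cite[Theorem~3.1]{Szita08} states that FVI converges, and that
\begin{equation}\label{e:original}
  N_1\ \ge\ \Xi\,\frac{m^2}{\epsilon^2}\log\frac m\delta
\end{equation}
samples keep the sampling error of the weights below $\epsilon$ with
probability at least $1-\delta$. The constant $\Xi$ is polynomial in the size
of the local tables. The original proof linearizes the Bellman operator with
a greedy policy. It then relies on three successive lemmas about sampled
products of general matrices, of local-scope matrices, and of sums of
local-scope matrices.

We show that the linearization and the product lemmas are unnecessary. A
factored projection matrix has entries of order $1/N$, so its product with
\emph{any} fixed bounded vector is an average of bounded numbers. The vector
needs no structure, and we can take it to be the Bellman backup of the
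unsampled solution, maximum included. The absolute row sums that govern
contraction are averages of the same kind. Hoeffding's inequality therefore
shows at once that the sampled update contracts and that it nearly fixes the
unsampled solution.

One detail of the statement needs correction. The printed theorem omits the
scale factor $N/N_1$ that appears in its proof, and we show that no factor
chosen independently of the sample makes both of its assertions true. With
the factor $N/N_1$, we prove that convergence and accuracy hold together with
probability $1-\delta$, for every nontrivial $\epsilon$. This is the form in
which Szita and L\H{o}rincz later restated their result
\cite[Theorem~4.3]{Szita09}. If the factor is capped on atypical samples, the
same proof gives both assertions as printed: convergence for every sample,
and the error bound for every $\epsilon$.

Section~\ref{s:avi} sets up approximate value iteration and proves the
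contraction estimate. Section~\ref{s:fvi} derives the entry bound and states
the theorem. Section~\ref{s:related} compares the argument with earlier work,
and Section~\ref{s:conc} concludes. The counterexample and the proof of the
theorem are in the appendix.

\section{Approximate value iteration}\label{s:avi}

\subsection{Markov decision processes}

Let $\bX$ be a set of $N$ states, $A$ a finite set of actions, and
$\gamma\in[0,1)$ the discount factor. Action $a$ has a reward vector
$\br^a\in\Real^N$ and a row-stochastic $N\times N$ transition matrix $P^a$.
The Bellman operator is
\[
  \mathcal T\bv:=\max_{a\in A}\,(\br^a+\gamma P^a\bv),
\]
with the maximum taken in each coordinate. We write $\maxnorm{\cdot}$ both
for the max-norm of a vector and for the induced matrix norm, which is the
largest absolute row sum. Fix any $V>0$ such that
$\maxnorm{\br^a}\le(1-\gamma)V$ for all $a$.

\subsection{Linear function approximation}

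Let the columns of $H\in\Real^{N\times K}$ be $K\le N$ basis functions, and
let $G\in\Real^{K\times N}$ be a nonzero matrix, called the projection. As in
\cite[Section~2]{Szita08}, we assume throughout that $HG$ is a non-expansion:
\begin{equation}\label{e:nonexp}
  \maxnorm{HG}\le1 .
\end{equation}
With $B^a:=P^aH$, approximate value iteration repeatedly applies the map
$F=G\mathcal TH$ to a weight vector $\bw\in\Real^K$, that is,
\begin{equation}\label{e:F}
  F(\bw)=G\max_{a\in A}\,(\br^a+\gamma B^a\bw).
\end{equation}

\subsection{Convergence}

The following lemma does not require its data to come from an MDP, so it will
apply after sampling as well.

\begin{lemma}\label{l:contract}
Define $F$ by \eqref{e:F} from arbitrary $\br^a\in\Real^s$,
$B^a\in\Real^{s\times K}$ and $G\in\Real^{K\times s}$. Let $L>0$ and
$\beta\in[\gamma,1)$ satisfy $\maxnorm G\le L$ and
$\gamma\maxnorm{B^aG}\le\beta$ for all $a$. Then $F$ is a $\beta$-contraction
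in the norm
\[
  \|\bw\|_B:=\max\Bigl\{\maxnorm{\bw}/L,\ \max_{a}\maxnorm{B^a\bw}\Bigr\}.
\]
Its iterates converge from every starting point to its unique fixed point
$\bw^\circ$, and for every $\bw$,
\begin{equation}\label{e:residual}
  \|\bw^\circ-\bw\|_B\le\frac{\|F(\bw)-\bw\|_B}{1-\beta}.
\end{equation}
\end{lemma}

\begin{proof}
Since $|\max_a s_a-\max_a t_a|\le\max_a|s_a-t_a|$, we have
$F(\bw)-F(\bv)=G\bq$ with $\maxnorm{\bq}\le\gamma\|\bw-\bv\|_B$. By
hypothesis, $\maxnorm{G\bq}/L$ and each $\maxnorm{B^aG\bq}$ are then at most
$\beta\|\bw-\bv\|_B$. Banach's fixed point theorem gives $\bw^\circ$ and the
convergence. Finally,
$\|\bw^\circ-\bw\|_B\le\beta\|\bw^\circ-\bw\|_B+\|F(\bw)-\bw\|_B$.
\end{proof}

For the MDP we have $\maxnorm{B^aG}\le\maxnorm{HG}\le1$, so the lemma applies
with $\beta=\gamma$, and $\bw^*=G\mathcal TH\bw^*$ has a unique solution. Put
$\bu^*:=\mathcal TH\bw^*$. Then $\bu^*=\mathcal THG\bu^*$, and
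\eqref{e:nonexp} gives
$\maxnorm{\bu^*}\le(1-\gamma)V+\gamma\maxnorm{\bu^*}$. Thus
\begin{equation}\label{e:ustar}
  \bw^*=G\bu^*,\qquad \maxnorm{\bu^*}\le V .
\end{equation}

\section{Factored value iteration}\label{s:fvi}

\subsection{Factored processes and projections}

From now on $\bX=X_1\times\dots\times X_m$ with $|X_i|=n$, so that $N=n^m$.
Fix a cluster size $z$ with $1\le z\le m$, and call a function on $\bX$
\emph{local-scope} if it depends on at most $z$ variables. In an fMDP the
rewards, transitions and basis functions are built from such functions, which
makes single entries of $\br^a$ and $B^a$ cheap to compute
\cite[Section~3.2]{Szita08}. This matters for the running time, but our proof
does not use it.

What we use is the hypothesis that $G$ is \emph{factored}. As in
\cite[Appendix~A.3]{Szita08}, this means that $G=G_1+\dots+G_p$, where the
rows of each $G_j$ are local-scope functions. We allow every row to have its
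own scope.

\subsection{Using the factored structure}

Each entry of $G_j$ is repeated at least $N/n^z$ times in its row, so its
absolute value is at most $n^z\maxnorm{G_j}/N$. Summing over $j$ gives
\begin{equation}\label{e:flat}
  |G_{k,\by}|\le\frac LN\quad\text{for all $k,\by$},
  \qquad\text{where } L:=n^z\sum_{j=1}^p\maxnorm{G_j}.
\end{equation}
In particular, $\maxnorm G\le L$. We need no other consequence of the
factorization.

\subsection{The sampling theorem}

Draw states $\by_1,\dots,\by_{N_1}$ uniformly from $\bX$, with or without
replacement. A hat denotes restriction to the sample: $\wh G$ consists of the
sampled columns of $G$, while $\wh\br^a$ and $\wh B^a$ consist of the sampled
rows of $\br^a$ and $B^a$. FVI with scale factor $c>0$ is the iteration
\begin{equation}\label{e:fvi}
  \bw_{t+1}=\wh F(\bw_t),\qquad
  \wh F(\bw):=c\,\wh G\max_{a\in A}\,(\wh\br^a+\gamma\wh B^a\bw).
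\end{equation}
The \emph{unbiased factor}, used in \cite[Appendix~A.3]{Szita08}, is
$c_0:=N/N_1$. With $\beta:=(1+\gamma)/2$, the \emph{capped factor} is
\begin{equation}\label{e:cap}
  c_1:=\max\bigl\{c\le c_0:\ \gamma c\,\maxnorm{\wh B^a\wh G}\le\beta
  \text{ for all } a\in A\bigr\}.
\end{equation}

\begin{theorem}\label{t:main}
Let $G$ be factored, with $\maxnorm{HG}\le1$, and put
\[
  \kappa:=\max\{1,L\maxnorm H\},\qquad
  \Xi_0:=32\Bigl(\frac{\kappa LV}{1-\gamma}\Bigr)^2,\qquad
  \Xi:=4n\,\Xi_0 .
\]
Let $\epsilon>0$ and $0<\delta<1$, and suppose that
\begin{equation}\label{e:size}
  N_1\ge\frac{\Xi_0}{\epsilon^2}\log\frac{8N}{\delta}.
\end{equation}
\begin{enumerate}
\item[(a)] For $c=c_1$ and every sample, iteration \eqref{e:fvi} converges
from every starting point to its unique fixed point $\bw'$. With probability
at least $1-\delta$, $\maxnorm{\bw'-\bw^*}\le\epsilon$.
\item[(b)] For $c=c_0$ and $\epsilon\le2LV$, with probability at least
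$1-\delta$, iteration \eqref{e:fvi} converges from every starting point to a
unique fixed point $\bw'$, and $\maxnorm{\bw'-\bw^*}\le\epsilon$.
\end{enumerate}
If $m/\delta\ge2$, which is automatic for $m\ge2$, then \eqref{e:size}
follows from $N_1\ge\Xi\,m\,\epsilon^{-2}\log(m/\delta)$, and hence from
\eqref{e:original}.
\end{theorem}

We prove the theorem in Appendix~\ref{a:proof}. The range of $\epsilon$ in
(b) excludes only accuracies that the zero vector already achieves, since
$\maxnorm{\bw^*}\le LV$. Appendix~\ref{a:example} shows that (b) can be
extended neither to all $\epsilon$ nor to convergence for every sample, and
that the proviso on $m/\delta$ cannot be dropped.

The constant $\Xi$ is polynomial in $n^z$. Like the constant in
\cite[Appendix~A.3]{Szita08}, it also depends polynomially on $1/(1-\gamma)$
and on the norms of the data, and it has no further dependence on $N$. For
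example, let $H$ be row-stochastic with nonzero local-scope columns, and let
$G$ be $H^T$ with its rows normalized to sum to one. Then $L=\kappa=n^z$,
whatever the number of variables and basis functions.

Algorithm~\ref{alg:fvi} shows the capped version. Given the sampled matrices,
computing $c_1$ takes $O(|A|KN_1^2)$ operations, and each update takes
$O(|A|KN_1)$.

\begin{algorithm}[ht]
\caption{The FVI algorithm of \cite{Szita08}, with the capped scale factor.}
\label{alg:fvi}
\begin{algorithmic}
  \STATE draw $N_1$ states uniformly at random
  \STATE form $\wh G$, and $\wh\br^a$, $\wh B^a$ for all $a\in A$
  \STATE compute $c_1$ from \eqref{e:cap} and set $\bw_0:=\mathbf 0$
  \FOR{$t=0,\dots,T-1$}
    \STATE $\bw_{t+1}:=c_1\wh G\max_{a}(\wh\br^a+\gamma\wh B^a\bw_t)$
  \ENDFOR
  \RETURN $\bw_T$
\end{algorithmic}
\end{algorithm}

\section{Related work}\label{s:related}

\subsection{Convergent approximate value iteration}

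The principle that a max-norm non-expansion preserves the convergence of
value iteration goes back to Gordon \cite{Gordon95} and to Tsitsiklis and Van
Roy \cite{Tsitsiklis96}. Lizotte \cite{Lizotte11} constructs least-squares
approximators under this constraint. Lemma~\ref{l:contract} is the same
principle, expressed in a norm on the weights.

\subsection{The original proof}

The only earlier proof of the sampling theorem that we know of is the one in
\cite{Szita08}; the later paper \cite{Szita09} quotes the result. We keep two
of its ingredients, namely Hoeffding's inequality and the comparison of fixed
points through the residual at $\bw^*$. The second estimate of
Lemma~\ref{l:sample} is essentially the one-column case of its first product
lemma, which in turn follows Drineas, Kannan and Mahoney \cite{Drineas06}.

The original proof goes on to choose a greedy policy $\pi_0$ for $H\bw^*$. It
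estimates $G\br^{\pi_0}$ and $GP^{\pi_0}H$ separately, by expanding both
factors into local-scope terms and compressing each product of terms. This
requires $\br^{\pi_0}$ and $P^{\pi_0}H$ to be short sums of local-scope
terms, which is not justified there: a greedy action may depend on all the
variables. The entry bound \eqref{e:flat} removes this whole stage.

The original proof also takes for granted that the sampled update is a
$\gamma$-contraction in the max-norm of the weights. This can fail, as
Appendix~\ref{a:example} shows. In our proof, contraction for the unbiased
factor comes from the same application of Hoeffding's inequality as the error
bound.

\subsection{Sampling in dynamic programming}

The closest argument outside the factored setting is that of Rust
\cite{Rust97}. He samples states uniformly, normalizes the sampled transition
densities so that the random Bellman operator contracts, and bounds its error
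at the true value function. Our cap is a variant of his normalization, and we
follow him in treating the unsampled solution as one fixed integrand. Rust
needs regularity assumptions on the transition densities, which Bray
\cite{Bray22} shows to be very restrictive in high dimension. In FVI the rows
of $NG$ take the place of those densities, so the transitions may be
arbitrary. Munos and Szepesv\'ari \cite{Munos08} treat sampled value
iteration for general function classes, with guarantees in weighted $L_p$
norms.

\section{Conclusions}\label{s:conc}

The sampling theorem for FVI rests on two properties of the projection: $HG$
is a non-expansion, and the entries of $G$ are of order $1/N$. Given these,
it follows from Banach's theorem and Hoeffding's inequality, with no analysis
of policies or of products of local-scope matrices. The theorem therefore
holds for every projection satisfying \eqref{e:nonexp} and an entry bound of
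the form \eqref{e:flat}, whether or not it is factored.

\appendix

\section{Proofs}

\subsection{Why the scale factor matters}\label{a:example}

This example explains the form of Theorem~\ref{t:main} and is not used in its
proof. Take $\bX=\{0,1\}^m$ and a single action, with $P=I$, all rewards
equal to $1$, and $\gamma=3/4$. Let the two basis functions be the indicators
of the two values of the first variable, and let $G=(2/N)H^T$. Then
\eqref{e:nonexp} holds, $z=1$, $L=2$ and $\bw^*=(4,4)$ for every $m$. Let
$N_1\le N/2$; for fixed $\epsilon$ and $\delta$, this is compatible with
\eqref{e:original} once $m$ is large. If $s_k$ sampled states have first
variable $k$, then \eqref{e:fvi} reads
\[
  w_k\leftarrow q_k\bigl(1+\tfrac34w_k\bigr),\qquad
  q_k=2cs_k/N\qquad(k=0,1).
\]
Suppose that $c$ does not depend on the sample.
\begin{itemize}
\item If $c\le\frac23c_0$, the less frequent value $k$ has $q_k\le2/3$. Then
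$w_k$ tends to a limit of at most $4/3$, and the error is at least $8/3$ for
every sample. This case includes the unscaled iteration, $c=1$.
\item If $c>\frac23c_0$, then with positive probability $s_0=N_1$. On this
event $q_0>4/3$, and the iteration started at $\mathbf 0$ diverges. This case
includes $c=c_0$.
\end{itemize}
So no such $c$ gives both accuracy and convergence for every sample.

For $N_1=1$ and $c=c_0$, the iteration diverges for every sample. Since
\eqref{e:original} and \eqref{e:size} allow $N_1=1$ when $\epsilon$ is large,
part (b) needs an upper bound on $\epsilon$. Finally, if $m=1$ and $\delta$
is close to $1$, then \eqref{e:original} allows $N_1=1$ with $\epsilon=1$.
One coordinate of every update is then zero, whatever $c$ is, so this
degenerate case must be excluded.

\subsection{Proof of Theorem~\ref{t:main}}\label{a:proof}

We use Hoeffding's inequality, which holds for uniform sampling both with and
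without replacement \cite[Theorem~2 and Section~6]{Hoeffding63}: for every
fixed $\varphi:\bX\to[-\kappa,\kappa]$ and every $\eta>0$,
\begin{equation}\label{e:hoeffding}
  \Pr\biggl(\Bigl|\frac1{N_1}\sum_{i=1}^{N_1}\varphi(\by_i)
  -\frac1N\sum_{\by\in\bX}\varphi(\by)\Bigr|>\eta\biggr)
  \le2\exp\Bigl(-\frac{N_1\eta^2}{2\kappa^2}\Bigr).
\end{equation}

\begin{lemma}\label{l:sample}
Let $M$ be a fixed matrix with at most $2N$ rows and with columns indexed by
$\bX$, such that $\maxnorm M\le1$ and all $|M_{j,\by}|\le\kappa/N$. Let
$\wh M$ consist of its sampled columns. Fix $\eta>0$ and $\bu\in\Real^N$ with
$\maxnorm\bu\le V$. If $N_1\ge2\kappa^2\eta^{-2}\log(8N/\delta)$, then with
probability at least $1-\delta$,
\begin{equation}\label{e:good}
  \maxnorm{c_0\wh M}\le1+\eta
  \qquad\text{and}\qquad
  \maxnorm{c_0\wh M\wh\bu-M\bu}\le\eta V .
\end{equation}
\end{lemma}

\begin{proof}
For each row $j$, apply \eqref{e:hoeffding} to $\varphi(\by)=N|M_{j,\by}|$,
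whose mean is at most $1$, and to $\varphi(\by)=NM_{j,\by}\bu_\by/V$, whose
mean is $(M\bu)_j/V$. Their sample means are the $j$th absolute row sum of
$c_0\wh M$ and $(c_0\wh M\wh\bu)_j/V$. There are at most $4N$ such functions,
and each deviates by more than $\eta$ with probability at most $\delta/(4N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $c=c_1$. Then $\maxnorm{c\wh G}\le L$ by \eqref{e:flat}. In view of
\eqref{e:cap}, Lemma~\ref{l:contract} applies to $\wh\br^a$, $\wh B^a$ and
$c\wh G$. For every sample, it gives convergence to a unique fixed point
$\bw'$.

Now set
\[
  M:=\begin{pmatrix}G/L\\ HG\end{pmatrix},\qquad
  \eta:=\frac{(1-\gamma)\epsilon}{4LV}.
\]
The matrix $M$ has $K+N\le2N$ rows. By \eqref{e:nonexp} and \eqref{e:flat},
its norm is at most $1$ and its entries are at most $\kappa/N$ in absolute
value. Also $2\kappa^2/\eta^2=\Xi_0/\epsilon^2$. Hence, by \eqref{e:ustar}
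and Lemma~\ref{l:sample}, the event \eqref{e:good} holds for $\bu=\bu^*$ with
probability at least $1-\delta$. We work on this event.

The rows of $\wh B^a$ are convex combinations of rows of $H$, so
\begin{equation}\label{e:convex}
  \maxnorm{\wh B^aY}\le\maxnorm{HY}
  \quad\text{for every vector or matrix $Y$ with $K$ rows.}
\end{equation}
In particular, $c_0\maxnorm{\wh B^a\wh G}\le\maxnorm{c_0\wh M}\le1+\eta$.
Writing $c_1=\lambda c_0$, we see from \eqref{e:cap} that
$1\ge\lambda\ge1/(1+\eta)\ge1-\eta$.

By definition, $\wh F(\bw^*)-\bw^*=\lambda c_0\wh G\wh\bu^*-G\bu^*$. So
\eqref{e:convex} and \eqref{e:good} give
\[
  \|\wh F(\bw^*)-\bw^*\|_{\wh B}
  \le\maxnorm{\lambda c_0\wh M\wh\bu^*-M\bu^*}
  \le\lambda\eta V+(1-\lambda)V\le2\eta V .
\]
Part (a) now follows from \eqref{e:residual}:
\[
  \maxnorm{\bw'-\bw^*}\le L\,\|\bw'-\bw^*\|_{\wh B}
  \le\frac{2\eta LV}{1-\beta}=\epsilon .
\]

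If $\epsilon\le2LV$, then $\eta\le(1-\gamma)/2$, so $\gamma(1+\eta)\le\beta$.
Thus $c_1=c_0$ on the same event, which proves (b).

For the last assertion, $n\le2^{n-1}$ and $2\le m/\delta$ give
\[
  8N/\delta\le2^{3+m(n-1)}\,m/\delta\le(m/\delta)^{4mn}. \qedhere
\]
\end{proof}

Although the union bound runs over all $N$ states, it costs only
$\log N=m\log n$ in the sample size. This is the source of the factor $m$
that replaces $m^2$.

\end{document}
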